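# A SQUARE-ROOT LAW FOR THE MINIMAX PROBLEMS OF A CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

**Rockafellar showed that a convex program on the nonnegative orthant of $R^N$ yields a minimax problem for each division of its variables into two groups, and that these $2^N$ problems have a common value if one of them has a stable solution. We ask how the values can be distributed when the objective is only assumed closed, proper and convex. A problem is said to have a value if all the equivalent saddle-functions representing it have the same saddle-value. We prove that if $m(\alpha)$ of the problems have the value $\alpha$, then $\sum_\alpha\sqrt{m(\alpha)}\le 2^{N/2}$. We also find the greatest possible number of different values, and the least number of problems that a duality gap leaves without a value. The extremal examples come from a combinatorial condition which is necessary and sufficient for prescribed real numbers to be the values of prescribed problems.**

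Let $F$ be a closed proper convex function on $R^N$, and let $G$ be the negative of its conjugate. The correspondence in [8] starts from the programs

(I) minimize $F(z)$ subject to $z\ge0$;

(II) maximize $G(w)$ subject to $w\ge0$.

Conjugating only the variables indexed by a set $S$ produces an equivalence class of saddle-functions $K$, and with it the problem

$(\mathrm P_S)$ minimaximize $K(x,y)$ subject to $x\ge0$, $y\ge0$.

The empty set gives (I), and the full set gives (II). The dual minimax problems of a quartet in [8] belong to complementary sets.

It is remarked in [8] that $S$ can be chosen freely. If (I) and (II) have equal extrema, as they do under the double duality theorem [8, Theorem 3], the choice has no effect on the value. If there is a duality gap, some of the problems may still have values, even saddle-points, at levels inside the gap. *Which values can the $2^N$ problems have together, and how often can each occur?*

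The answer depends only on the order of the values. Theorem 1 characterizes the possible assignments of real values to any family of the problems. It also shows that recognizing such assignments is NP-complete. In spite of this, the multiplicities obey a simple law, proved in Theorem 2:

$$\sum_\alpha\sqrt{m(\alpha)}\le 2^{N/2}.$$

The case of no gap, with one value of multiplicity $2^N$, is only one of many cases of equality. For even $N$, every system of perfect squares giving equality occurs (Theorem 3). The greatest number of different values is $2^{N/2}$ for even $N$ and $\lfloor 2^{(N+3)/2}/3\rfloor$ for odd $N$ (Theorem 4). These numbers run

$$1,\ 2,\ 2,\ 4,\ 5,\ 8,\ 10,\ 16,\ 21,\ \dots.$$

Finally, a gap between (I) and (II) leaves at least $2^{\lfloor N/2\rfloor}+2^{\lceil N/2\rceil}-2$ of the problems without a value, and this is best possible for every $N\ge2$ (Theorem 5).

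The duality of minimax problems was developed further by McLinden [6]. The closest work known to us on values inside a gap is that of Tsuchiya, Lourenço, Muramatsu and Okuno [11]. For feasible dual semidefinite programs of singularity degree one, they reach every number in the gap as a limit of perturbed optimal values. Our problems involve no perturbation of the data, and we have found no earlier study of how their values are distributed.

Several of the tools are borrowed. Describing a dual value by sequences of nearly feasible points goes back to Duffin [4]. Our ordering of variables by rate of growth is akin to the facial reduction of Borwein and Wolkowicz [3]. The square-root law rests on the van den Berg–Kesten–Reimer inequality [1], [2], [7], and it has the same form as Seymour's inequality for two incomparable families of sets [10]. The link with convex duality is Lemma 2. It shows that the value of any one problem reappears, as two different iterated extrema, on two complementary subcubes of sets.

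## 2. Partial skew-conjugates.

Throughout, $N\ge1$ and $F$ is a closed proper convex function on $R^N$. Its skew-conjugate is

$$G(w)=\inf_z\{F(z)-\langle z,w\rangle\}.$$

Thus

$$G(w)+\langle z,w\rangle\le F(z),\tag{2.1}$$

and the supremum of the left side over $w$ is $F(z)$.

For $S\subset[N]=\{1,\dots,N\}$, let $S'$ be the complement of $S$, and let $z_S$ be the part of $z$ indexed by $S$. Once $S$ is chosen, we write $z=(x,v)$ and $w=(u,y)$, where $x,u$ are indexed by $S'$ and $v,y$ by $S$. Put

$$\overline K_S(x,y)=\inf_v\{F(x,v)-\langle v,y\rangle\},\qquad \underline K_S(x,y)=\sup_u\{G(u,y)+\langle x,u\rangle\}.$$

These are the greatest and least members of the equivalence class of saddle-functions with parents $F$ and $G$; see [8, Lemma 2, (3.1) and (3.3)]. They give four iterated extrema:

$$\begin{aligned}a(S)&=\inf_{x\ge0}\sup_{y\ge0}\overline K_S(x,y),& b(S)&=\sup_{y\ge0}\inf_{x\ge0}\overline K_S(x,y),\\ c(S)&=\inf_{x\ge0}\sup_{y\ge0}\underline K_S(x,y),& d(S)&=\sup_{y\ge0}\inf_{x\ge0}\underline K_S(x,y).\end{aligned}$$

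The largest is $a(S)$ and the smallest is $d(S)$. The definitions give at once

$$\sup(\mathrm{II})\le d(S)\le a(S)\le\inf(\mathrm I),$$

and, for every $X\subset[N]$,

$$b(X)=\sup_{y\ge0}\ \inf\{F(z)-\langle z_X,y\rangle\mid z_{X'}\ge0\},\tag{2.2}$$

$$c(X)=\inf_{x\ge0}\ \sup\{G(w)+\langle x,w_{X'}\rangle\mid w_X\ge0\}.\tag{2.3}$$

We say that $(\mathrm P_S)$ *has the value* $\alpha\in[-\infty,+\infty]$ if $a(S)=d(S)=\alpha$. Equivalently, every member of the class has saddle-value $\alpha$ on the orthant. If the class has just one member, as it does when $K$ is finite everywhere, this is the ordinary notion. Problems (I) and (II) always have values. We let $m(\alpha)$ be the number of sets $S$ for which $(\mathrm P_S)$ has the value $\alpha$.

A standard example of a gap (cf. [9, § 30]) shows why the whole class is taken into account. Let

$$F(z_1,z_2)=\exp(-\sqrt{-z_1z_2})\quad\text{for } z_1\ge0,\ z_2\le0,$$

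and let $F=+\infty$ elsewhere. Then (I) has the value $1$ and (II) the value $0$. For $S=\{2\}$ one finds $a(S)=1$ and $b(S)=0$. For $S=\{1\}$ the origin is a saddle-point of both $\overline K_S$ and $\underline K_S$, but the first function equals $1$ there and the second equals $0$. This saddle-value is a property of the chosen representative, and we do not count it. The square-root law would be false if we did.

We shall often use the following *symmetry*. The function $-G$ is closed, proper and convex, with skew-conjugate $-F$. Replacing $F$ by $-G$ and $S$ by $S'$ interchanges the two players and replaces

$$(a,b,c,d)\quad\text{by}\quad(-d,-c,-b,-a).\tag{2.4}$$

## 3. Penalty sequences and complementary subcubes.

Let $\nu(z)=\sum_i\max\{-z_i,0\}$. A *primal sequence* for $S$ at the real level $\alpha$ is a sequence $z^1,z^2,\dots$ such that $z^k_{S'}$ is nonnegative and independent of $k$, and

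$$F(z^k)+k\nu(z^k)\le\alpha.\tag{3.1}$$

A *dual sequence* for $S$ at the real level $\beta$ is a sequence $w^1,w^2,\dots$ such that $w^l_S$ is nonnegative and independent of $l$, and

$$G(w^l)-l\nu(w^l)\ge\beta.$$

The symmetry interchanges these notions. Both are preserved on passing to a subsequence.

LEMMA 1. *If $a(S)<\alpha<+\infty$, there is a primal sequence for $S$ at level $\alpha$. If also $a(S)>-\infty$, this sequence satisfies $\nu(z^k)\to0$. Dually, if $d(S)>\beta>-\infty$, there is a dual sequence for $S$ at level $\beta$, and it satisfies $\nu(w^l)\to0$ if $d(S)<+\infty$.*

*Proof.* Choose $x\ge0$ with $\sup_{y\ge0}\overline K_S(x,y)<\alpha$. The convex function $F(x,\cdot)$ is proper, since $\overline K_S(x,0)<+\infty$. As $\nu$ is finite and convex, Fenchel's duality theorem [9, Theorem 31.1] gives

$$\inf_v\{F(x,v)+k\nu(v)\}=\sup\{\overline K_S(x,y)\mid 0\le y_i\le k\text{ for } i\in S\}<\alpha.$$

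Hence there are points $z^k=(x,v^k)$ satisfying (3.1).

If $a(S)>-\infty$, some $y\ge0$ has $\gamma=\overline K_S(x,y)>-\infty$. Then

$$\gamma\le F(z^k)-\langle v^k,y\rangle\le\alpha-\Big(k-\sum_i y_i\Big)\nu(z^k),$$

so that $\nu(z^k)\to0$. The dual assertions follow by symmetry.

We say that $X$ *agrees with $S$ on* $W$ if $X\cap W=S\cap W$. The sets $X$ with this property form a subcube with $2^{N-|W|}$ members.

LEMMA 2. *For each $S\subset[N]$ there is a set $W\subset[N]$ such that*

$$\begin{aligned}d(S)\le c(X)\le a(S)&\quad\text{whenever $X$ agrees with $S$ on $W$},\\ d(S)\le b(X)\le a(S)&\quad\text{whenever $X$ agrees with $S$ on $W'$}.\end{aligned}$$

*Proof.* We first find $L\subset S$ such that

$$b(X)\le a(S)\ \text{ if }X\supset S\setminus L,\qquad c(X)\le a(S)\ \text{ if }X\supset L.\tag{3.2}$$

If $a(S)=+\infty$, any $L$ will do. Otherwise take a real $\alpha>a(S)$ and a primal sequence for $S$ at level $\alpha$. After passing to a subsequence, we may suppose that

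$$L=\{i\in S\mid z^k_i\ge0\}$$

does not depend on $k$.

Let $X\supset S\setminus L$. Then $z^k_{X'}\ge0$. For any $y\ge0$ indexed by $X$, and all large $k$,

$$F(z^k)-\langle z^k_X,y\rangle\le F(z^k)+k\nu(z^k)\le\alpha.$$

Therefore $b(X)\le\alpha$ by (2.2).

Now let $X\supset L$, and let $\hat z^k$ be the componentwise positive part of $z^k$. The vector $x=\hat z^k_{X'}\ge0$ does not depend on $k$, because its components in $S'$ are fixed and its components in $S$ vanish. For any $w$ with $w_X\ge0$, and all large $k$,

$$\langle x,w_{X'}\rangle\le\langle\hat z^k,w\rangle\le\langle z^k,w\rangle+k\nu(z^k).$$

By (2.1) and (3.1), $G(w)+\langle x,w_{X'}\rangle\le\alpha$. Therefore $c(X)\le\alpha$ by (2.3).

The set $L$ may depend on $\alpha$. There are only finitely many possibilities, however, so one of them serves for a sequence of levels decreasing to $a(S)$. This proves (3.2), also when $a(S)=-\infty$.

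Applying (3.2) to $-G$ and $S'$, and using (2.4), we obtain $M\subset S'$ such that

$$c(X)\ge d(S)\ \text{ if }X\subset S\cup M,\qquad b(X)\ge d(S)\ \text{ if }X\cap M=\emptyset.\tag{3.3}$$

Put $W=L\cup(S'\setminus M)$. Agreement with $S$ on $W$ means that $L\subset X\subset S\cup M$. Agreement on $W'$ means that $X\supset S\setminus L$ and $X\cap M=\emptyset$. The lemma now follows from (3.2) and (3.3).

## 4. Tables of values.

A *table* is a real function $\alpha$ on a nonempty family $\Sigma$ of subsets of $[N]$. The function $F$ *realizes* the table if $(\mathrm P_S)$ has the value $\alpha(S)$ for every $S\in\Sigma$. Nothing is required of the other problems. A *list* is a finite sequence, possibly empty, of distinct indices.

THEOREM 1. *A table is realized by some closed proper convex function if and only if one can assign to each $S\in\Sigma$ a list $L_S$ of indices in $S$ and a list $M_S$ of indices in $S'$ so that the following hold for all $S,T\in\Sigma$.*

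(a) *If $L_S$ has an entry outside $T$, the first such entry is not in $M_T$.*

(b) *If $M_T$ has an entry in $S$, the first such entry is not in $L_S$.*

(c) *If $\alpha(S)<\alpha(T)$, then $L_S$ has an entry outside $T$ and $M_T$ has an entry in $S$.*

*In that case $F$ can be chosen semialgebraic and such that, for each $S\in\Sigma$, the origin is a saddle-point in $(\mathrm P_S)$ for every member of the equivalence class.*

*Proof.* Suppose that $F$ realizes the table. Choose $\delta>0$ so that distinct numbers in the table differ by more than $2\delta$. By Lemma 1, each $S\in\Sigma$ has a primal sequence at level $\alpha(S)+\delta$ and a dual sequence at level $\alpha(S)-\delta$, and $\nu$ tends to $0$ along both. Pass to subsequences along which every component converges in $[0,+\infty]$ and the order of the components by size stays fixed. Let $L_S$ list the indices of the primal components tending to $+\infty$, the largest component first. Define $M_S$ in the same way from the dual sequence. These lists lie in $S$ and $S'$ respectively, since the other components are constant.

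Let $z^k$ be the primal sequence for $S$, and $w^l$ the dual sequence for $T$. By (2.1),

$$\langle z^k,w^l\rangle\le\alpha(S)-\alpha(T)+2\delta\qquad\text{for all }k,l.\tag{4.1}$$

Suppose that the first entry $i$ of $L_S$ outside $T$ belongs to $M_T$. Fix $l$ with $w^l_i>\nu(w^l)$, and let $k\to\infty$. In the inner product, the terms with index outside $L_S$ remain bounded. Those with index in $L_S\cap T$ are eventually nonnegative. For $j\in L_S\setminus T$ we eventually have $0<z^k_j\le z^k_i$, so these terms add up to at least

$$z^k_i\,[w^l_i-\nu(w^l)],$$

which tends to $+\infty$. This contradicts (4.1) and proves (a). Condition (b) is symmetric to it.

Next suppose that $L_S$ has no entry outside $T$. Let $\zeta_j\ge0$ be the finite limit of $z^k_j$ for $j\notin L_S$. Then

$$\liminf_{k\to\infty}\langle z^k,w^l\rangle\ge\sum_{j\notin L_S}\zeta_jw^l_j\ge-\nu(w^l)\sum_{j\notin L_S}\zeta_j.$$

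Letting $l\to\infty$, we see that the right side of (4.1) is nonnegative. Hence $\alpha(S)\ge\alpha(T)$. By symmetry, the same conclusion holds if $M_T$ has no entry in $S$. This proves (c).

Conversely, suppose that the lists are given. Put $\tau=\max\{N,\ \max\alpha-\min\alpha\}$. For $S,T\in\Sigma$ and $s,t\ge\tau$, define

$$z^S_i(s)=\begin{cases}s^{5^{N+1-r}}&\text{if $i$ is the $r$th entry of $L_S$},\\-1/s&\text{if }i\in S\setminus L_S,\\0&\text{if }i\in S',\end{cases}$$

$$w^T_i(t)=\begin{cases}t^{5^{N+1-r}}&\text{if $i$ is the $r$th entry of $M_T$},\\-1/t&\text{if }i\in T'\setminus M_T,\\0&\text{if }i\in T.\end{cases}$$

We claim that

$$\alpha(T)+\langle z^S(s),w^T(t)\rangle\le\alpha(S)+1/s.\tag{4.2}$$

Only indices in $S\setminus T$ contribute to the inner product. Such an index contributes a negative term if it is in exactly one of $L_S$ and $M_T$, and it contributes $1/(st)$ if it is in neither.

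Suppose first that $L_S$ has no entry outside $T$, or that $M_T$ has no entry in $S$. Then no index is in both lists, so the inner product is at most $N/(st)\le1/s$. Also $\alpha(T)\le\alpha(S)$ by (c). Thus (4.2) holds.

Otherwise let $i$ and $j$ be the first entries mentioned in (a) and (b). Write $z^S_i(s)=s^e$ and $w^T_j(t)=t^f$, where $e,f\ge5$. By (a) and (b), the indices $i$ and $j$ are different, and together they contribute

$$-\frac{s^e}{t}-\frac{t^f}{s}\le-2\rho,\qquad\text{where }\rho=s^{(e-1)/2}\,t^{(f-1)/2}.$$

An index in both lists comes after $i$ in $L_S$ and after $j$ in $M_T$. Its contribution is therefore at most

$$s^{e/5}t^{f/5}\le\rho/(st).$$

Since $\rho\ge1$, the bound $\rho/(st)$ holds for every positive term. Consequently

$$\langle z^S(s),w^T(t)\rangle\le-2\rho+\frac{N\rho}{st}\le-\rho\le-\tau\le\alpha(S)-\alpha(T).$$

This establishes (4.2).

Now define

$$F(z)=\sup\{\alpha(T)+\langle z,w^T(t)\rangle\mid T\in\Sigma,\ t\ge\tau\}.$$

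This function is closed and convex, and it is semialgebraic by the Tarski–Seidenberg theorem. By (4.2) and the definition of $G$,

$$F(z^S(s))\le\alpha(S)+1/s,\qquad G(w^S(t))\ge\alpha(S).$$

In particular, $F$ is proper. For $x\ge0$ and $y\ge0$ we obtain

$$\overline K_S(0,y)\le\alpha(S)+\frac{1+\sum y_i}{s},\qquad\underline K_S(x,0)\ge\alpha(S)-\frac{\sum x_i}{t}.$$

Let $s,t\to\infty$. Every $K$ between $\underline K_S$ and $\overline K_S$ then satisfies $K(0,y)\le\alpha(S)\le K(x,0)$. Thus the origin is a saddle-point with value $\alpha(S)$, and the proof is complete.

Most of our examples need only the following special case.

COROLLARY 1. *Let $U$ and $V$ be disjoint subsets of $[N]$. A table is realizable if $S\setminus T$ meets both $U$ and $V$ whenever $\alpha(S)<\alpha(T)$.*

*Proof.* Let $L_S$ list $S\cap U$ and let $M_S$ list $V\setminus S$, in any order. Conditions (a) and (b) hold because $U$ and $V$ are disjoint. Condition (c) is the hypothesis.

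COROLLARY 2. *It is NP-complete to decide whether an explicitly given rational table is realizable, even if its values are all $0$ or $1$.*

*Proof.* The lists form a certificate that can be checked in polynomial time. It is NP-complete to decide, for given nonempty sets $H_1,\dots,H_r\subset[N]$, whether there is a set $U$ such that every $H_j$ meets both $U$ and $U'$ [5]. Consider the table

$$\alpha([N])=0,\qquad\alpha(H_j')=1\quad(j=1,\dots,r).$$

If $U$ exists, the table is realizable by Corollary 1. Conversely, suppose the table is realizable, and apply (b) and (c) with $S=[N]$ and $T=H_j'$. They show that each $H_j$ contains an index in $L_{[N]}$ and an index not in $L_{[N]}$.

## 5. Counting theorems.

We come to the square-root law and the three extremal theorems. A *product measure* on the subsets of $[N]$ is the distribution of a random set which contains the different indices independently, with arbitrary probabilities.

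For families $\mathcal A$ and $\mathcal B$ of subsets, let $\mathcal A\,\square\,\mathcal B$ consist of the sets $S$ for which some $W$ has the following property: every set agreeing with $S$ on $W$ is in $\mathcal A$, and every set agreeing with $S$ on $W'$ is in $\mathcal B$. For every product measure $\mu$,

$$\mu(\mathcal A\,\square\,\mathcal B)\le\mu(\mathcal A)\,\mu(\mathcal B).\tag{5.1}$$

This was conjectured by van den Berg and Kesten [2], reduced to the uniform case by van den Berg and Fiebig [1], and proved by Reimer [7].

For $E\subset[-\infty,+\infty]$, let $\Sigma(E)$ be the family of sets $S$ such that $[d(S),a(S)]\subset E$. It contains every $S$ for which $(\mathrm P_S)$ has a value in $E$.

THEOREM 2. *Let $F$ be a closed proper convex function on $R^N$. If $E_1,\dots,E_r$ are disjoint subsets of $[-\infty,+\infty]$ and $\mu$ is a product measure, then*

$$\sum_{j=1}^r\sqrt{\mu(\Sigma(E_j))}\le1.\tag{5.2}$$

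*In particular,*

$$\sum_\alpha\sqrt{m(\alpha)}\le2^{N/2}.\tag{5.3}$$

*Proof.* By Lemma 2, $\Sigma(E)\subset c^{-1}(E)\,\square\,b^{-1}(E)$. Hence (5.1) gives

$$\mu(\Sigma(E))\le\mu(c^{-1}(E))\,\mu(b^{-1}(E)).\tag{5.4}$$

The families $c^{-1}(E_j)$ are disjoint, and so are the families $b^{-1}(E_j)$. The Cauchy–Schwarz inequality now yields (5.2). For (5.3), take $\mu$ uniform and let the $E_j$ be single points.

The next corollary says that part of the double duality theorem survives without stability.

COROLLARY 3. *If $S$ and $T$ differ in a single index and both problems have values, these values are equal. If at most $\varepsilon2^N$ of the problems have no value, there is an $\alpha$ such that at most $\varepsilon^22^N$ of them have a value different from $\alpha$.*

*Proof.* The measure giving mass $1/2$ to each of $S$ and $T$ is a product measure. Different values would make the left side of (5.2) equal to $\sqrt2$.

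For the second assertion, put $p_\beta=2^{-N}m(\beta)$, and choose $\alpha$ to maximize $p_\alpha$. By (5.3),

$$1-\varepsilon\le\sum_\beta p_\beta\le\sqrt{p_\alpha}\sum_\beta\sqrt{p_\beta}\le\sqrt{p_\alpha}.$$

A second use of (5.3) gives $\sum_{\beta\ne\alpha}\sqrt{p_\beta}\le\varepsilon$, and hence $\sum_{\beta\ne\alpha}p_\beta\le\varepsilon^2$.

To state the remaining results, put

$$\sigma_N=\min_{0\le k\le N}(2^k+2^{N-k})=2^{\lfloor N/2\rfloor}+2^{\lceil N/2\rceil},$$

the minimum being over integers. The next two theorems will be proved together.

THEOREM 3. *Let $N=2n$, let $k_1,\dots,k_r$ be positive integers with sum $2^n$, and let $\alpha_1<\dots<\alpha_r$ be real. There is a closed proper convex function on $R^N$ for which $m(\alpha_j)=k_j^2$ for every $j$ and no other value occurs.*

THEOREM 4. *As $F$ ranges over the closed proper convex functions on $R^N$, the greatest number of different values of the problems $(\mathrm P_S)$ is $\lfloor2^{N+1}/\sigma_N\rfloor$. This is $2^n$ if $N=2n$, and $\lfloor2^{n+2}/3\rfloor$ if $N=2n+1$.*

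*Proof.* Let $n=\lfloor N/2\rfloor$, $U=\{1,\dots,n\}$ and $V=\{n+1,\dots,2n\}$. Number the subsets of $U$ as $U_1,\dots,U_{2^n}$ in order of nonincreasing cardinality, and number those of $V$ likewise. Then

$$U_i\setminus U_j\ne\emptyset\quad\text{and}\quad V_i\setminus V_j\ne\emptyset\qquad\text{for }i<j.\tag{5.5}$$

For Theorem 3, cut $1,\dots,2^n$ into consecutive blocks of lengths $k_1,\dots,k_r$. Assign the number $\alpha_j$ to $U_g\cup V_h$ whenever $g$ and $h$ both lie in the $j$th block. By (5.5) and Corollary 1, some $F$ realizes this table. For this $F$ we have $m(\alpha_j)\ge k_j^2$. Since $\sum k_j=2^{N/2}$, inequality (5.3) forces equality and excludes any other value.

For the upper bound in Theorem 4, suppose that $(\mathrm P_S)$ has the value $\alpha$. By Lemma 2,

$$|c^{-1}(\alpha)|+|b^{-1}(\alpha)|\ge2^{N-|W|}+2^{|W|}\ge\sigma_N.$$

The sum of the left side over all $\alpha$ is $2^{N+1}$. Hence there are at most $2^{N+1}/\sigma_N$ different values. For even $N$, the bound is attained by taking every $k_j=1$ in Theorem 3.

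Let $N=2n+1$, and put $h=\lfloor2^n/3\rfloor$. For $j=1,\dots,h$, define

$$\begin{aligned}A_j&=U_j\cup V_{2j-1}\cup\{N\},& B_j&=U_j\cup V_{2j},\\ C_j&=U_{h+2j-1}\cup V_{2h+j}\cup\{N\},& D_j&=U_{h+2j}\cup V_{2h+j}.\end{aligned}$$

Write down the sets

$$A_1,B_1,\dots,A_h,B_h,\ C_1,D_1,\dots,C_h,D_h,$$

followed by $U_j\cup V_j$ for $j=3h+1,\dots,2^n$. Assign strictly increasing real numbers to these sets in the order written. There are $2^n+h=\lfloor2^{n+2}/3\rfloor$ of them. The subscript of $U$ increases at every step except from $A_j$ to $B_j$, where it is unchanged. The subscript of $V$ increases at every step except from $C_j$ to $D_j$, where it is unchanged.

Let $L_S$ list $S\cap U$, followed by the index $N$ if $S$ is one of the $A_j$. Let $M_T$ list $V\setminus T$, followed by $N$ if $T$ is one of the $D_j$. We verify the conditions of Theorem 1.

Suppose that $S$ precedes $T$. By (5.5), $L_S$ has an entry of $U$ outside $T$, unless $(S,T)=(A_j,B_j)$. In that case $N$ is an entry outside $T$. Similarly, $M_T$ has an entry of $V$ in $S$, unless $(S,T)=(C_j,D_j)$. In that case $N$ is an entry in $S$. Thus (c) holds.

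For arbitrary $S$ and $T$ in the table, the lists $L_S$ and $M_T$ are disjoint unless $S=A_i$ and $T=D_j$. Their only common entry is then $N$. Both subscripts of $A_i$ are smaller than those of $D_j$, so $S\setminus T$ meets $U$ and $V$. Hence $N$ is not the first entry in either (a) or (b). These conditions hold too, and the table is realizable.

THEOREM 5. *Let $F$ be a closed proper convex function on $R^N$ with $\inf(\mathrm I)>\sup(\mathrm{II})$. Then at least $\sigma_N-2$ of the problems $(\mathrm P_S)$ have no value. For each $N\ge2$ there is an $F$ with $\min(\mathrm I)=1$ and $\max(\mathrm{II})=0$ for which exactly $\sigma_N-2$ have no value.*

*Proof.* Let $\mu$ be uniform, let $\alpha=\sup(\mathrm{II})$, and put

$$p=\mu(b^{-1}(\alpha)),\qquad q=\mu(c^{-1}(\alpha)).$$

Apply (5.4) to $\{\alpha\}$ and to its complement. The proportion of problems with a value is then at most $pq+(1-p)(1-q)$. The proportion without one is at least

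$$\varphi(p,q)=p+q-2pq=\tfrac12\,[1-(1-2p)(1-2q)].$$

Suppose that $p,q\le1/2$. Lemma 2, applied to $S=[N]$, gives an integer $k=|W|$ with $p\ge2^{k-N}$ and $q\ge2^{-k}$. Since $\varphi$ is nondecreasing in each argument on $[0,1/2]^2$,

$$2^N\varphi(p,q)\ge2^k+2^{N-k}-2\ge\sigma_N-2.$$

If $p,q\ge1/2$, apply Lemma 2 instead to $S=\emptyset$, whose value differs from $\alpha$. It gives bounds of the same form for $1-p$ and $1-q$. Since $\varphi(p,q)=\varphi(1-p,1-q)$, the conclusion is the same. In the remaining case $\varphi(p,q)\ge1/2$, and $2^{N-1}\ge\sigma_N-2$ by the definition of $\sigma_N$. This proves the bound.

Finally, let $N\ge2$, and divide $[N]$ into sets $U$ and $V$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Assign the number $0$ to $[N]$, and the number $1$ to every $T$ whose complement meets both $U$ and $V$. The empty set is one of the latter. By Corollary 1 and Theorem 1, this table is realized by an $F$ for which the extrema in (I) and (II) are attained. The table has

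$$1+(2^{|U|}-1)(2^{|V|}-1)=2^N-(\sigma_N-2)$$

entries. By the bound just proved, none of the remaining $\sigma_N-2$ problems has a value.
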